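\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pasep}[1]{P_{\mathrm{ASEP}}^{#1}}
\newcommand{\ATSP}{\mathrm{ATSP}}
\newcommand{\ASEP}{\mathrm{ASEP}}

\title{Small Asymmetric Traveling Salesman Problems with Integrality Gap Above $3/2$, and Faster Convergence to $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\alpha_n$ be the integrality gap of the subtour relaxation of the Asymmetric Traveling Salesman Problem (ATSP) on $n$ nodes. A computer search by Vercesi et al.\ gave lower bounds on $\alpha_n$ that stay at $3/2$ for $18\le n\le 22$. We pass this value, proving $\alpha_{22}\ge 116/77$, $\alpha_{30}\ge 23/15$ and $\alpha_{74}\ge 8/5$. We also raise the bound on $\alpha_{15}$ from $16/11$ to $19/13$. For large $n$ we prove
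\[
\alpha_n\ \ge\ 2-\Big(\frac23+o(1)\Big)\frac{\ln\ln n}{\ln n},
\]
where the estimate of Charikar, Goemans and Karloff gives the constant $1$. The constant $2/3$ is optimal for the class of graphs we construct. The lower bounds follow from a recursion on four numbers and can be checked by hand.
\end{abstract}

\section{Introduction}
The integrality gap of a linear relaxation limits every approximation guarantee that is proved by comparison with that relaxation. For the subtour relaxation of the ATSP the gap is unknown. Small instances with a large gap are among the few sources of information about its worst cases. The literature treats the question at two scales.

\begin{itemize}
\item For an unrestricted number of nodes, the gap is bounded by a constant; see \cite{TV} and the recent improvements \cite{Vygen,HY}. The best lower bound is $2$. It comes from the recursive families of Charikar, Goemans and Karloff \cite{CGK} and of Boyd and Elliott-Magwood \cite{BE,EM}; see also \cite[Section 5]{KTV}.
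\item For a fixed number $n$ of nodes, the gap is known exactly for $n\le7$ \cite{BE,EM}, and over half-integer vertices for $n\le12$ \cite{SBG}. Elliott-Magwood \cite{EM} gave lower bounds for $n\le 15$ and an $18$-node instance with gap $3/2$. Vercesi, Barta, Gambardella, Gualandi and Mastrolilli \cite{V} collapsed and subdivided the $2$-cycles of that instance. They obtained $28/19$ for $n=16$, $55/37$ for $n=17$, and $3/2$ for $19\le n\le22$. Their table lists $16/11$ for $n=15$.
\end{itemize}
This paper improves the lower bounds at both scales with one construction.

\paragraph{The problem.}
Let $V=\{1,\dots,n\}$. A cost vector $\bm c\ge0$ on the ordered pairs of distinct nodes is a \emph{pseudo-quasi metric} if $c_{ij}\le c_{ik}+c_{kj}$ for all distinct $i,j,k$. Write $\ATSP(\bm c)$ for the least cost of a directed Hamiltonian cycle. Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. The relaxation of Dantzig, Fulkerson and Johnson \cite{DFJ} has the feasible region
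\[
\pasep{n}=\big\{\bm x\ge0:\ \bm x(\delta^+(i))=\bm x(\delta^-(i))=1\ \ (i\in V),\quad \bm x(\delta^+(S))\ge1\ \ (\emptyset\ne S\subsetneq V)\big\}.
\]
Let $\ASEP(\bm c)$ be the minimum of $\bm c^T\bm x$ over $\pasep n$. Then $\alpha_n$ is the supremum of $\ATSP(\bm c)/\ASEP(\bm c)$ over the nonzero pseudo-quasi metrics on $n$ nodes.

Our benchmark for large $n$ is the following estimate from \cite{CGK}, restated in \cite[Section 2]{W}. For integers $h\ge2$ and $r\ge3$,
\begin{equation}\label{eq:cgk}
\alpha_n\ \ge\ \frac{(2h-1)(r-1)}{h(r+1)}\qquad\text{for } n=N(h,r):=r^h+2(r+r^2+\dots+r^{h-1}).
\end{equation}
This estimate first exceeds $3/2$ at $n=8840$. With the best choice of $h$ and $r$ it gives $\alpha_n\ge2-(1+o(1))\ln\ln n/\ln n$. We know of no faster rate in the literature.

\paragraph{Main contributions.}
First, we prove $\alpha_{15}\ge19/13$ and $\alpha_{22}\ge116/77$, which improve the table of \cite{V}. We continue with increasing bounds for $23\le n\le30$ and for some larger sizes (Theorem~\ref{thm:small}). To our knowledge, no instance with at most $22$ nodes was known to have a gap above $3/2$.

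Second, we give a two-parameter family of bounds in closed form (Theorem~\ref{thm:family}). It beats every nontrivial case of \eqref{eq:cgk}. It also lowers the constant in the rate of convergence from $1$ to $2/3$ (Theorem~\ref{thm:rate}). Thus, if \eqref{eq:cgk} needs $N$ nodes to reach the gap $2-\varepsilon$, then $N^{2/3+o(1)}$ nodes suffice as $\varepsilon\to0$.

Third, we show that no choice of shape or costs in our construction gives a constant below $2/3$ (Theorem~\ref{thm:upper}).

We do not improve the known values for $16\le n\le21$, although we obtain them without a computer. We also do not improve the bound $\sup_n\alpha_n\ge2$.

The idea of nesting bidirected paths inside directed cycles, so that a saving on one level must be paid for on the next, is due to \cite{CGK,BE,EM}. Our recursive step is that of \cite{CGK} with an extra node between consecutive copies. The new ingredients are an analysis that allows unequal parts and unequal costs, the unbalanced instances it leads to, and a different way of closing the recursion. The last of these borrows the parity argument of the classical three-path example with gap $4/3$ for the symmetric problem.

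Section~\ref{sec:background} reduces the problem to closed walks in sparse digraphs. Section~\ref{sec:blocks} introduces the construction and its analysis. Section~\ref{sec:bounds} derives the lower bounds, Section~\ref{sec:limits} determines the limits of the construction, and Section~\ref{sec:final} lists open questions.

\section{Background material}\label{sec:background}
Call a simple digraph $G$ on $n$ nodes \emph{admissible} if all in-degrees and out-degrees equal $2$ and at least two arcs leave every nonempty proper subset of the nodes. Give the arcs nonnegative costs with total $T>0$. Let $W$ be the least cost of a closed walk that visits every node, and put
\[
\rho(G)=\frac{2W}{T}.
\]

\begin{lemma}\label{lem:walk}
If $G$ is admissible and has $n$ nodes, then $\alpha_{n'}\ge\rho(G)$ for all $n'\ge n$.
\end{lemma}
\begin{proof}
We may assume $W>0$. Let $\bm c$ be the shortest-path distances in $G$. A Hamiltonian cycle expands to a spanning closed walk of the same cost, so $\ATSP(\bm c)\ge W$. The vector with value $1/2$ on the arcs of $G$ lies in $\pasep n$, so $\ASEP(\bm c)\le T/2$.

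To add a node, create a copy $i'$ of a node $i$, at distance zero from $i$ in both directions. The optimal tour does not become cheaper. In the fractional solution, move the outgoing values of $i$ to $i'$ and set $x_{ii'}=1$. This preserves feasibility and cost.
\end{proof}

The arc multiplicities of spanning closed walks are exactly the nonnegative integer vectors that are balanced at every node and whose support connects all nodes. Throughout, connectivity of a support refers to the underlying undirected graph.

\section{Constructing points with a large integrality gap}\label{sec:blocks}

\subsection{Blocks and networks}

\begin{definition}[Block]
A \emph{block} is a digraph with an ordered pair of \emph{terminals} $(u,v)$, obtained by the following rules.
\begin{enumerate}
\item A \emph{link} consists of the nodes $u,v$ and the arcs $(u,v),(v,u)$.
\item The \emph{series} $B_1B_2\cdots B_r$ of disjoint blocks identifies the second terminal of $B_i$ with the first terminal of $B_{i+1}$, for $i<r$. Its terminals are the first of $B_1$ and the second of $B_r$. We write $B^r$ for a series of $r$ copies of $B$.
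\item If $D$ is a block with terminals $(u',v')$, the \emph{frame} $[D]$ adds two new terminals $u,v$ and the four \emph{frame arcs} of the cycle
\[
u\to u'\to v\to v'\to u .
\]
\end{enumerate}
The \emph{size} $\nu(B)$ is the number of nodes of $B$ minus one.
\end{definition}

A link has size $1$, sizes add in a series, and $\nu([D])=\nu(D)+2$. Terminals have in-degree and out-degree $1$. All other nodes have in-degree and out-degree $2$. Every block is a series of links and frames, which we call its \emph{pieces}.

\begin{definition}[Network]
A \emph{ring} is obtained from a block $B$ with at least three pieces by identifying its terminals. It has $\nu(B)$ nodes. A \emph{theta} is obtained from three disjoint blocks with terminals $(u_i,v_i)$, $i=1,2,3$, by adding the triangles
\[
u_1\to u_2\to u_3\to u_1\qquad\text{and}\qquad v_1\to v_3\to v_2\to v_1 .
\]
A \emph{network} is a ring or a theta.
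\end{definition}

\begin{lemma}\label{lem:admissible}
Every network is admissible.
\end{lemma}
\begin{proof}
Networks are simple and have the required degrees. Every cut therefore has equally many arcs in each direction, and it suffices to find four arcs crossing it. We first prove two facts about a set $S$ of nodes of a block:
\begin{enumerate}
\item[(a)] if $S$ contains exactly one terminal, at least two arcs cross $S$;
\item[(b)] if $S$ is nonempty and contains no terminal, at least four arcs cross $S$.
\end{enumerate}
Both hold for a link, and we proceed by induction.

For a series it is enough to treat two parts. In case (a), $S$ separates the terminals of one part. In case (b), if $S$ contains the shared node, apply (a) to both parts. Otherwise apply (b) to a part that meets $S$.

For a frame $[D]$, the frame arcs give (a). In case (b), if $S$ contains both $u'$ and $v'$, all four frame arcs cross. If it contains one of them, two frame arcs and two arcs of $D$ cross. If it contains neither, apply (b) to $D$.

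In a ring, one side of any cut avoids the identified node, so (b) applies. In a theta, a triangle with nodes on both sides contributes two arcs. We are done if both triangles are of this kind, so we may assume that one triangle is disjoint from $S$. If the other has nodes on both sides, then (a) supplies two further arcs. If it lies in $S$, then (a) supplies six arcs. If it is disjoint from $S$, then (b) applies.
\end{proof}

\subsection{The profile of a block}
We now describe how a spanning closed walk can meet a block.

\begin{definition}[Trace]
A \emph{trace} of a block is a nonnegative integer vector $F$ on its arcs such that every nonterminal node is balanced and is connected to a terminal in the support of $F$. Its \emph{flow} is $f=F(\delta^+(u))-F(\delta^-(u))$. The trace is
\begin{itemize}
\item \emph{split} if its support does not connect the two terminals;
\item \emph{unit} if $|f|=1$;
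\item \emph{full} otherwise.
\end{itemize}
\end{definition}

The imbalances within a component of the support sum to zero. Hence a split trace has flow $0$, and the three types are disjoint.

\begin{definition}[Profile]
Let a block have nonnegative arc costs with total $T$. The \emph{saving} of a trace is $T$ minus its cost. The block has \emph{profile} $(T;d_0,d_*,d_1)$ if $d_0\le d_*$ and the savings of full, split and unit traces are at most $d_0$, $d_*$ and $d_1$, respectively.
\end{definition}

A link whose two arcs each cost $c$ has profile $(2c;0,2c,c)$, because a full trace has total multiplicity at least $2$ and a unit trace at least $1$.

\begin{lemma}[Series rule]\label{lem:series}
If each $B_i$ has profile $(T^i;d_0^i,d_*^i,d_1^i)$, then $B_1\cdots B_r$ has profile
\[
\Big(\sum_iT^i;\ \ \sum_i d_0^i,\ \ \sum_i d_0^i+\max_i\,(d_*^i-d_0^i),\ \ \sum_i d_1^i\Big).
\]
\end{lemma}
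\begin{proof}
A trace $F$ restricts to traces of the $B_i$, all with the same flow as $F$. If no restriction is split, then $F$ and its restrictions are all unit or all full. Two restrictions cannot both be split, since a shared node between them would be connected to neither terminal. If exactly one is split, then $F$ is split, the flow is $0$, and the other restrictions are full. In each case we add the savings.
\end{proof}

For $y\ge0$, write $[D]_y$ for the frame in which each frame arc costs $y/2$.

\begin{lemma}[Frame rule]\label{lem:frame}
If $D$ has profile $(T;d_0,d_*,d_1)$, then $[D]_y$ has profile
\[
\big(T+2y;\ \ \max\{d_*,\,d_1-y\},\ \ \max\{d_*,\,d_1+y\},\ \ \max\{d_1,\,d_0+y,\,d_*-y\}\big).
\]
\end{lemma}
\begin{proof}
Let $F$ be a trace with flow $f$. Its restriction $F'$ to $D$ is a trace, with flow $f'$, say. Let $a_1,a_2,a_3,a_4$ be the multiplicities of $(u,u')$, $(u',v)$, $(v,v')$, $(v',u)$. The balance conditions give
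\[
f=a_1-a_4=a_2-a_3,\qquad f'=a_1-a_2=a_4-a_3 .
\]
Put $m=a_1+a_3=a_2+a_4$. The saving of $F$ is the saving of $F'$ plus $(2-m)y$. Some frame arc is used, so $m\ge1$. Since $f+f'=a_1-a_3$ and $f-f'=a_2-a_4$, we have
\begin{equation}\label{eq:m}
m\ge|f|+|f'|,\qquad m\equiv f+f'\pmod 2 .
\end{equation}

\emph{Case 1: $F'$ is full.} If $F$ is unit, its saving is at most $d_0+y$. Otherwise neither $|f|$ nor $|f'|$ equals $1$, so \eqref{eq:m} excludes $m=1$. The saving is then at most $d_0\le d_*$.

\emph{Case 2: $F'$ is split.} Then $f'=0$, and each of $u',v'$ must meet a used frame arc. Thus $a_1=a_2\ge1$ and $a_3=a_4\ge1$. So $m\ge2$, and the saving is at most $d_*$. If $F$ is unit, then $m$ is odd, so the saving is at most $d_*-y$.

\emph{Case 3: $F'$ is unit.} If $F$ is split, its saving is at most $d_1+y$. If $F$ is unit, then $m\ge2$ by \eqref{eq:m}, and the saving is at most $d_1$. Suppose that $F$ is full. If $|f|\ge2$, then $m\ge3$. If $f=0$, then both $u$ and $v$ meet used arcs, so $a_1=a_4\ge1$ and $a_2=a_3\ge1$. As $m$ is odd, again $m\ge3$. The saving is therefore at most $d_1-y$.

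Taking the maximum over the three cases, for each type of $F$, gives the profile.
\end{proof}

\begin{lemma}[Closing rule]\label{lem:close}
Let $B$ have profile $(T;d_0,d_*,d_1)$ with $T>0$ and $d_*\le d_1$.
\begin{enumerate}
\item If $B$ has at least three pieces, its ring satisfies $\rho\ge 2-2d_1/T$.
\item The theta on three copies of $B$, with triangle arcs of cost zero, satisfies $\rho\ge2-2(2d_1+d_*)/(3T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A spanning closed walk of the ring gives a trace of $B$, so it costs at least $T-d_1$.

A spanning closed walk of the theta gives a trace of each copy of $B$. The three flows sum to zero, because the walk enters and leaves $\{u_1,u_2,u_3\}$ equally often. They cannot all be odd, so one trace is full or split. The walk therefore costs at least $3T-2d_1-d_*$.
\end{proof}

\section{New lower bounds on the integrality gap}\label{sec:bounds}

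\subsection{Small instances}
Let $P_s(w)$ be a series of $s$ links in which every arc costs $w/s$. For $y\ge w$ put $A_s(w,y)=[P_s(w)]_y$, and abbreviate $A_s(w)=A_s(w,w)$. By Lemmas~\ref{lem:series} and~\ref{lem:frame},
\begin{align}
P_s(w)&\ \text{ has size $s$ and profile }\ (2w;\ 0,\ 2w/s,\ w),\label{eq:P}\\
A_s(w,y)&\ \text{ has size $s+2$ and profile }\ (2w+2y;\ 2w/s,\ w+y,\ y).\label{eq:A}
\end{align}

\begin{example}[$15$ nodes]\label{ex:15}
The block $A_3(6,7)$ has size $5$ and profile $(26;4,13,7)$. Three copies in series have size $15$ and profile $(78;12,21,21)$. In the ring, every spanning closed walk costs at least $78-21=57$, while the half-integer point costs $39$. The ratio is $19/13$.
\end{example}

\begin{example}[$22$ nodes]\label{ex:22}
The blocks $A_3(3,5)$ and $P_3(9)$ have profiles $(16;2,8,5)$ and $(18;0,6,9)$. Their series $D$ has size $8$ and profile $(34;2,8,14)$. Hence $[D]_{12}$ has size $10$ and profile $(58;8,26,14)$. The block $A_4(12)$ has size $6$ and profile $(48;6,24,12)$. So $A_4(12)^2[D]_{12}$ has size $22$ and profile $(154;20,38,38)$. In the ring, every spanning closed walk costs at least $116$, while the half-integer point costs $77$.
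\end{example}

\begin{thm}\label{thm:small}
For each row of Table~\ref{tab:small}, the last column is a lower bound on $\alpha_{n'}$ for all $n'\ge n$. In particular,
\[
\alpha_{15}\ge\frac{19}{13},\qquad \alpha_{22}\ge\frac{116}{77}>\frac32,\qquad \alpha_{30}\ge\frac{23}{15},\qquad \alpha_{38}\ge\frac{14}{9},\qquad \alpha_{74}\ge\frac85 .
\]
\end{thm}
\begin{proof}
In each row, the block $B$ has size $n$ and at least three pieces. The listed profiles follow from \eqref{eq:P}, \eqref{eq:A} and Lemmas~\ref{lem:series} and~\ref{lem:frame}, as in Examples~\ref{ex:15} and~\ref{ex:22}. Every profile of $B$ has $d_*=d_1$, and the last column equals $2-2d_1/T$. Now apply Lemmas~\ref{lem:close}, \ref{lem:admissible} and~\ref{lem:walk} to the ring of $B$.
\end{proof}

\begin{table}[t]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\caption{Rings on $n$ nodes and the resulting lower bounds on $\alpha_n$. New bounds are in bold, and decimals are rounded down. The values in \cite{V} are $16/11$ for $n=15$ and $3/2$ for $n=22$, where their table ends.}\label{tab:small}
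\medskip
\begin{tabular}{rlllll}
\hline
$n$ & Block $B$ & Inner block $D$ & Profile of $D$ & Profile of $B$ & Bound\\
\hline
15 & $A_3(6,7)^3$ & & & $(78;12,21,21)$ & $\bm{19/13}$ (1.461)\\
16 & $A_3(6,7)^2A_4(6)$ & & & $(76;11,20,20)$ & $28/19$ (1.473)\\
17 & $A_3(6,7)A_4(6)^2$ & & & $(74;10,19,19)$ & $55/37$ (1.486)\\
18 & $A_4(6)^3$ & & & $(72;9,18,18)$ & $3/2$ (1.500)\\
\hline
22 & $A_4(12)^2[D]_{12}$ & $A_3(3,5)P_3(9)$ & $(34;2,8,14)$ & $(154;20,38,38)$ & $\bm{116/77}$ (1.506)\\
23 & $A_4(32)A_5(30)[D]_{34}$ & $A_3(15)P_3(29)$ & $(118;10,30,44)$ & $(434;58,106,106)$ & $\bm{328/217}$ (1.511)\\
24 & $A_4(48)A_5(45)[D]_{51}$ & $A_4(20)P_3(41)$ & $(162;10,40,61)$ & $(636;82,154,154)$ & $\bm{241/159}$ (1.515)\\
25 & $A_5(15)^2[D]_{18}$ & $A_4(8)P_3(14)$ & $(60;4,16,22)$ & $(216;28,52,52)$ & $\bm{41/27}$ (1.518)\\
26 & $A_6(6)^2[D]_{8}$ & $A_4(4)P_2(6)$ & $(28;2,8,10)$ & $(92;12,22,22)$ & $\bm{35/23}$ (1.521)\\
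27 & $A_6(24)^2[D]_{32}$ & $A_5(15)P_2(23)$ & $(106;6,30,38)$ & $(362;46,86,86)$ & $\bm{276/181}$ (1.524)\\
28 & $A_6(15)^2[D]_{20}$ & $A_6(9)P_2(14)$ & $(64;3,18,23)$ & $(224;28,53,53)$ & $\bm{171/112}$ (1.526)\\
29 & $A_5(15)^2[D]_{18}$ & $A_3(9)A_4(8)P_2(11)$ & $(90;10,22,28)$ & $(246;34,58,58)$ & $\bm{188/123}$ (1.528)\\
30 & $A_5(15)^2[D]_{18}$ & $A_4(8)^2P_2(10)$ & $(84;8,20,26)$ & $(240;32,56,56)$ & $\bm{23/15}$ (1.533)\\
38 & $A_4(4)^3[D]_{6}$ & $A_4(4)^3$ & $(48;6,12,12)$ & $(108;18,24,24)$ & $\bm{14/9}$ (1.555)\\
74 & $A_6(9)^2[D]_{15}[D]_{15}$ & $A_7(7)^3$ & $(84;6,18,21)$ & $(300;42,60,60)$ & $\bm{8/5}$ (1.600)\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The values for $n=16,17,18$ are exactly those of \cite{V,EM}. We expect that the underlying points are the same, and we claim no novelty for these three rows. The $15$-node ring continues their pattern by one step. The $22$-node ring is of a different kind, since it has a frame inside a frame. Corollary~\ref{cor:plateau} shows that a ring needs such nesting to pass $3/2$.
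\end{remark}

\subsection{Instances of arbitrary size}
Fix an integer $b\ge2$ and put $H_0=P_{2b}(b)$. For $0\le k\le b-2$, let $r_k=2(b-k)-1$. Define $H_{k+1}$ as the series of $r_k$ copies of $[H_k]_{b-k}$, with all costs divided by $r_k$. The sizes $\nu_k=\nu(H_k)$ satisfy
\begin{equation}\label{eq:size}
\nu_0=2b,\qquad \nu_{k+1}=(2b-2k-1)(\nu_k+2).
\end{equation}

\begin{thm}\label{thm:family}
Let $b\ge2$ and $0\le k\le b-1$, and put $T_k=(k+1)(2b-k)+2k$. Then
\begin{align}
\alpha_n&\ge2-\frac{2b}{T_k}&&\text{for all } n\ge\nu_k,\label{eq:ring}\\
\alpha_n&\ge2-\frac{2(2b+k+1)}{3T_k}&&\text{for all } n\ge3(\nu_k+1).\label{eq:theta}
\end{align}
\end{thm}
\begin{proof}
We show by induction that $H_k$ has profile $(T_k;k,k+1,b)$. For $k=0$ this is \eqref{eq:P}. Suppose it holds for some $k\le b-2$. By Lemma~\ref{lem:frame}, the block $[H_k]_{b-k}$ has profile
\[
(T_k+2(b-k);\ k+1,\ 2b-k,\ b).
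\]
Here $T_k+2(b-k)=T_{k+1}$ and $(2b-k)-(k+1)=r_k$. Lemma~\ref{lem:series} and division by $r_k$ give the profile $(T_{k+1};k+1,k+2,b)$ for $H_{k+1}$.

Each $H_k$ has at least three pieces, and $k+1\le b$. Both bounds now follow from Lemmas~\ref{lem:close}, \ref{lem:admissible} and~\ref{lem:walk}.
\end{proof}

For $k=b-1$ and $b=2,3,4$, inequality \eqref{eq:ring} reads $\alpha_{18}\ge3/2$, $\alpha_{126}\ge13/8$ and $\alpha_{1086}\ge22/13$. We next compare it with \eqref{eq:cgk}, whose right-hand side is below $1$ when $r=3$.

\begin{corollary}
For all $h\ge2$ and $r\ge4$, inequality \eqref{eq:ring} gives a bound on $\alpha_{N(h,r)}$ that is strictly larger than \eqref{eq:cgk}.
\end{corollary}
\begin{proof}
Take $b=\lfloor r/2\rfloor$ and $k=\min\{h,b\}-1$. We have $N(1,r)=r$ and $N(j+1,r)=r(N(j,r)+2)$, so \eqref{eq:size} gives $\nu_k\le N(k+1,r)\le N(h,r)$. The right-hand side of \eqref{eq:cgk} is $2-\Delta$, where
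\[
\Delta=\frac1h+\frac{4-2/h}{r+1}>\max\Big\{\frac1h+\frac2{r+1},\ \frac4{r+1}\Big\}.
\]
Note that $b+1\ge(r+1)/2$. If $h\le b$, then
\[
\frac{2b}{T_k}<\frac{2b+1}{(k+1)(2b-k)}=\frac1{k+1}+\frac1{2b-k}\le\frac1h+\frac1{b+1}<\Delta .
\]
If $h>b$, then $T_k\ge b(b+1)$, so $2b/T_k\le2/(b+1)<\Delta$.
\end{proof}

\begin{thm}\label{thm:rate}
As $n\to\infty$,
\[
\alpha_n\ge2-\Big(\frac23+o(1)\Big)\frac{\ln\ln n}{\ln n}.
\]
\end{thm}
\begin{proof}
Choose $b=\lfloor\ln n\rfloor$ and $k+1=\lfloor\ln(n/3)/\ln(2b+2)\rfloor$. Then $k+1=(1+o(1))\ln n/\ln\ln n$ and $k=o(b)$. Induction on \eqref{eq:size} gives $\nu_k+2\le(2b+2)^{k+1}\le n/3$, so \eqref{eq:theta} applies for large $n$. Finally,
\[
\frac{2(2b+k+1)}{3T_k}\le\frac{2}{3(k+1)}\cdot\frac{2b+k+1}{2b-k}=\frac{2+o(1)}{3(k+1)} .\qedhere
\]
\end{proof}

\section{Limits of the construction}\label{sec:limits}
In this section the arc costs are arbitrary nonnegative numbers. The arcs of a link or a frame may have different costs, and triangle arcs may have positive costs. We bound $\rho$ from above by averaging over walks chosen level by level. Jin, Klein and Williamson \cite{JKW} used a top-down averaging of this kind for half-integer points of the symmetric problem.

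For a block $B$ with total cost $T(B)$, define three quantities:
\begin{itemize}
\item $g_*(B)$ is the least cost of a trace with flow $0$;
\item $g_0(B)$ is the least cost of a trace with flow $0$ that connects the terminals;
\item $g_1(B)$ is the average of the least costs of traces with flow $1$ and with flow $-1$.
\end{itemize}
Clearly $g_*\le g_0$. A link has $g_*=0$, $g_0=T$ and $g_1=T/2$. For a series $B=C_1\cdots C_r$, concatenating traces gives, for every $i$,
\begin{equation}\label{eq:gseries}
g_1(B)\le\sum_l g_1(C_l),\qquad g_0(B)\le\sum_l g_0(C_l),\qquad g_*(B)\le g_*(C_i)+\sum_{l\ne i}g_0(C_l).
\end{equation}
Every trace of $B$ gives a spanning closed walk of its ring, so the ring has $W\le\min\{g_*(B),g_1(B)\}$.

\begin{lemma}\label{lem:gframe}
Let $C=[D]$, and let the frame arcs have total cost $Y$. Then
\begin{align*}
g_1(C)&\le Y+g_1(D), & g_1(C)&\le Y/2+g_0(D),\\
g_*(C)&\le Y/2+g_1(D), & g_0(C)&\le Y+g_*(D).
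\end{align*}
\end{lemma}
\begin{proof}
We use the multiplicities $(a_1,a_2,a_3,a_4)$ and the flows $f,f'$ from Lemma~\ref{lem:frame}. Each vector below is completed by a cheapest trace of $D$ of the kind named on the right-hand side. The vectors $(1,1,0,0)$ and $(0,0,1,1)$ have $(f,f')=(\pm1,0)$, and averaging them gives the second inequality. The vectors $(1,0,0,1)$ and $(0,1,1,0)$ have $(f,f')=(0,\pm1)$ and give the third. The four sums of one vector from each pair have $(f,f')=(\pm1,\pm1)$ and average $(1,1,1,1)$, which gives the first. The vector $(1,1,1,1)$ gives the fourth.
\end{proof}

\begin{corollary}\label{cor:plateau}
A ring in which no frame lies inside another frame has $\rho\le3/2$.
\end{corollary}
\begin{proof}
If $D$ is a series of links, then $g_1(D)\le T(D)/2$ and $g_0(D)\le T(D)$. Averaging the first two inequalities of Lemma~\ref{lem:gframe} gives $g_1([D])\le\frac34T([D])$. Links also satisfy $g_1\le\frac34T$. By \eqref{eq:gseries}, the ring has $W\le\frac34T$.
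\end{proof}

On these rings, the $\lambda$-loop breaking operation of \cite{V} replaces a link by two links in series. Hence no sequence of such operations leads from our $18$-node ring to a ratio above $3/2$. This agrees with the values reported in \cite{V} for $18\le n\le22$.

\begin{thm}\label{thm:upper}
Let $K\ge2$ be an integer. Every network with at most $(K/2)^K$ nodes has $\rho\le2-2/(3K)$. Consequently, the supremum of $\rho$ over all networks with at most $n$ nodes and all costs is
\[
2-\Big(\frac23+o(1)\Big)\frac{\ln\ln n}{\ln n}.
\]
\end{thm}
\begin{proof}
Put $\varepsilon=2/(3K)\le1/3$ and $R=\lfloor K/2\rfloor$. For $p,q\ge0$ with $p+q\le1$, define
\[
\Phi_B(p,q)=p\,g_1(B)+q\,g_*(B)+(1-p-q)\,g_0(B).
\]
This is nonincreasing in $q$. We prove the following by induction on $\nu(B)$, for all integers $j$ with $1\le j\le K$:
\begin{equation}\label{eq:claim}
\nu(B)<(R+1)^j\quad\Longrightarrow\quad\Phi_B(j\varepsilon,1/6)\le(1-\varepsilon/2)\,T(B).
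\end{equation}

Let $p=j\varepsilon\le2/3$. Number the pieces $C_1,C_2,\dots$ of $B$ by nonincreasing size. Set $q_i=\varepsilon/2$ for $i\le R$ and $q_i=0$ for $i>R$. Then $\sum_iq_i\le1/6$, and \eqref{eq:gseries} gives
\[
\Phi_B(p,1/6)\le\Phi_B\Big(p,\sum_iq_i\Big)\le\sum_i\Phi_{C_i}(p,q_i).
\]
It remains to bound the $i$th term by $(1-\varepsilon/2)T(C_i)$. For a link the term equals $(1-p/2-q_i)T(C_i)$, and $p\ge\varepsilon$.

For a frame $C_i=[D]$, add the four inequalities of Lemma~\ref{lem:gframe} with the nonnegative weights $p-\varepsilon+q_i$, $\varepsilon-q_i$, $q_i$ and $1-p-q_i$, in that order. This gives
\[
\Phi_{C_i}(p,q_i)\le(1-\varepsilon/2)\,Y+\Phi_D(p-\varepsilon+2q_i,\ 1-p-q_i).
\]
The second argument of $\Phi_D$ is at least $1/3-\varepsilon/2\ge1/6$, so we may replace it by $1/6$. If $i\le R$, the first argument is $j\varepsilon$, and the induction hypothesis applies to $D$. If $i>R$, then
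\[
1\le\nu(D)<\nu(B)/(R+1)<(R+1)^{j-1}.
\]
So $j\ge2$, the first argument is $(j-1)\varepsilon$, and the induction hypothesis applies with $j-1$. This proves \eqref{eq:claim}.

Now consider a network with at most $(K/2)^K<(R+1)^K$ nodes. Taking $j=K$, each of its blocks satisfies
\begin{equation}\label{eq:top}
\tfrac23g_1(B)+\tfrac16g_*(B)+\tfrac16g_0(B)\le(1-\varepsilon/2)\,T(B).
\end{equation}
For a ring, the left-hand side is at least $W$, so $\rho\le2-\varepsilon$.

For a theta, choose an ordered pair $(i,l)$ of distinct indices uniformly at random. Take cheapest traces with flow $1$ in $B_i$ and flow $-1$ in $B_l$. Join them by the triangle paths from $v_i$ to $v_l$ and from $u_l$ to $u_i$.
\begin{itemize}
\item If $l\equiv i+1\pmod3$, both paths have two arcs, and together they visit both terminals of the third block. Add a trace of cost $g_*$ in that block.
\item Otherwise both paths have one arc. Add one whole triangle, chosen uniformly, and a trace of cost $g_0$ connecting the terminals of the third block.
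\end{itemize}
In both cases we obtain a spanning closed walk. The expected cost in each block is the left-hand side of \eqref{eq:top}. Each triangle arc has expected multiplicity $\frac12\cdot\frac23+\frac12(\frac13+\frac12)=\frac34\le1-\varepsilon/2$. Hence $\rho\le2-\varepsilon$ again.

The least $K$ with $(K/2)^K\ge n$ is $(1+o(1))\ln n/\ln\ln n$, which gives the asymptotic upper bound. The thetas used for Theorem~\ref{thm:rate} give the matching lower bound.
\end{proof}

\section{Conclusions}\label{sec:final}
The series, frame and closing rules reduce the lower bound for a network to a short calculation. They give better bounds at $n=15$ and $n=22$, new bounds beyond $22$, and a faster approach to $2$.

Two questions remain open. The first is whether $\alpha_n>3/2$ for some $n\le21$. The second is whether other points of $\pasep n$ give a rate better than $\ln\ln n/\ln n$. Theorem~\ref{thm:upper} concerns only rings and thetas, and it is not an upper bound on $\alpha_n$. A gap above $2$ would require points that are not half-integer, since twice a half-integer point is already a spanning closed walk.

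\end{document}
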